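# On the complexity of finding an isolated minimizer of order two

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the exponential order, in the dimension $N$, of the number of oracle calls per digit needed to locate a minimizer with quadratic growth constant $\mu$. No convexity is assumed. Let $\kappa=L/\mu$ be fixed. For functions which are ℓ-stable at the minimizer with constant $L$, this number is $\big((\kappa+1)/(2\sqrt\kappa)\big)^{N+o(N)}$ whenever $\kappa>1$. For functions with an $L$-Lipschitz gradient, it is $\big((\kappa+5)/8\big)^{N/2+o(N)}$ if $\kappa>3$, and it is bounded independently of $N$ if $\kappa<3$. The constants $L,\mu$ and a ball containing the minimizer are supposed to be known, and only oracle calls are counted.

**Keywords** Isolated minimizer of order 2 · ℓ-stable function · $C^{1,1}$ function · Peano derivative · Oracle complexity · Centerpoint

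**Mathematics Subject Classification (2020)** 90C60 · 90C26 · 49K10 · 52A35

## 1 Introduction and preliminaries

For a $C^2$ function, the second-order sufficient condition identifies a minimizer and also guarantees that simple methods approach it at a rate independent of the dimension. Nonsmooth analysis has kept the first conclusion under much weaker hypotheses [2,3,6]. In this paper we find out what remains of the second.

The space $\mathbb R^N$, $N\ge2$, carries the Euclidean norm. We write $S$ for its unit sphere, $B(x,r)$ for a closed ball, $f'(x)$ for the gradient, and $s_+=\max\{s,0\}$. The letter $C$ denotes positive absolute constants which may change from line to line.

The lower Dini derivative and the lower second-order Peano derivative of $f:\mathbb R^N\to\mathbb R$ are
$$f^\ell(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}t,\qquad \underline f'^{\,\ell}_P(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)-tf^\ell(x;h)}{t^2/2}.$$
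The function $f$ is *ℓ-stable at $z$ with constant $L$* if $|f^\ell(x;h)-f^\ell(z;h)|\le L\|x-z\|$ for all $x$ near $z$ and all $h\in S$. The point $z$ is an *isolated minimizer of order 2* if, for some $\mu>0$ and all $x$ near $z$,
$$f(x)\ge f(z)+\frac\mu2\|x-z\|^2. \tag{1}$$

Ginchev, Guerraggio and Rocca obtained the following sufficient condition.

**Theorem 1** ([6, Theorem 2]) *Let $f$ have a Lipschitz gradient near $z$. If $f'(z)=0$ and $\underline f'^{\,\ell}_P(z;h)>0$ for all $h\in S$, then $z$ is an isolated minimizer of order 2.*

Bednařík and Pastor replaced the $C^{1,1}$ property by ℓ-stability.

**Theorem 2** ([3, Theorem 6]) *Let $f$ be continuous near $z$ and ℓ-stable at $z$. If $f^\ell(z;h)=0$ and $\underline f'^{\,\ell}_P(z;h)>0$ for all $h\in S$, then $z$ is an isolated minimizer of order 2.*

If the Peano derivative exceeds $\mu$ on $S$, then Theorem 2 applied to $f-\frac\mu2\|\cdot-z\|^2$ gives (1) with this $\mu$. Each theorem thus comes with a condition number $\kappa=L/\mu$, where $L$ is the Lipschitz constant of the gradient or the constant of ℓ-stability. Such a minimizer can nevertheless be a limit of other local minimizers, as happens in [3, Example 1].

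**Problem** *How many evaluations, in terms of $N$ and $\kappa$, are needed to gain one digit of a minimizer described by Theorem 1 or Theorem 2?*

Under additional hypotheses the answer does not depend on $N$. This is so for smooth convex functions satisfying (1) [16], and the exact complexity is known in the strongly convex case [5]. It is also so under the restricted secant inequality [7] and the Polyak–Łojasiewicz inequality [8]. These follow from (1) when $f$ is weakly convex with a modulus smaller than $\mu$ [10].

Without such hypotheses one can evaluate $f$ on a net of mesh $R/(2\sqrt\kappa)$ in a ball of radius $R$ containing $z$. This halves $R$ at the cost of at most $(1+4\sqrt\kappa)^N$ evaluations. Exponential upper bounds of this kind are familiar in branch-and-bound and optimistic optimization [15,19]. Exponential lower bounds for other nonconvex classes are obtained by hiding a well [12,17]. We know of no earlier determination, for the classes above, of the base of the exponential or of the value of $\kappa$ at which it appears.

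Our purpose is to determine both. In the oracle model of Definition 2, the base is
$$\Gamma_{\mathcal C}(\kappa)=\sqrt{\frac{\kappa+5}8}\quad(\kappa\ge3),\qquad\qquad \Gamma_{\mathcal L}(\kappa)=\frac{\kappa+1}{2\sqrt\kappa}\quad(\kappa\ge1) \tag{2}$$
for $C^{1,1}$ functions and for ℓ-stable functions, respectively. For $C^{1,1}$ functions with $\kappa<3$, the gradient method converges at a rate independent of $N$ (see Theorem 3).

The main step is the geometric Lemma 4. Several of the ideas used here are borrowed. Cutting at a centerpoint is a known optimization technique [1], and centerpoints were combined with conformal geometry in [14]. Moving two points in opposite directions imitates the reflection coupling of [11]. Hiding a random direction behind a radial function is used, for example, in [9].

## 2 Main result

We state the hypotheses globally and return to their local form in Sect. 3.

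**Definition 1** Let $0<\mu\le L$. The class $\mathcal L$ consists of the continuous functions $f:\mathbb R^N\to\mathbb R$ for which there is $z\in B(0,1)$ such that (1) and $|f^\ell(x;h)|\le L\|x-z\|$ hold for all $x\in\mathbb R^N$, $h\in S$. The class $\mathcal C\subset\mathcal L$ consists of the functions with an $L$-Lipschitz gradient which satisfy (1) on $\mathbb R^N$ for some $z\in B(0,1)$.

**Definition 2** A *method* knows $N,L,\mu$ and chooses query points adaptively, possibly at random. At a query point $x$ it may learn anything that depends only on the germ of $f$ at $x$, such as the value and all existing derivatives. For $\mathcal F\in\{\mathcal L,\mathcal C\}$, let $\operatorname{Comp}_{\mathcal F}(N,\kappa,\varepsilon)$ be the least $n$ such that some method, for every $f\in\mathcal F$, returns after $n$ queries a point of $B(z,\varepsilon)$ with probability at least $1/2$.

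Multiplying $f$ by a constant shows that only the ratio $\kappa=L/\mu$ matters. We write $\Gamma=\Gamma_{\mathcal F}$. For both formulas in (2), $\Gamma(\kappa)/\sqrt\kappa$ is decreasing on $(0,\infty)$. We will repeatedly use the identity
$$\max_x\Big(\frac1\kappa\|x-a'\|^2-\|x-a\|^2\Big)=\frac{\|a-a'\|^2}{\kappa-1}\qquad(\kappa>1), \tag{3}$$
where the maximum is attained at $x=a+(a-a')/(\kappa-1)$.

The first lemma says what a single query reveals about $z$.

**Lemma 1** *Let $L=1$, $f\in\mathcal F$ and $x\in\mathbb R^N$. If $\mathcal F=\mathcal L$, put*
$$Q_-(\zeta)=\frac{\|x-\zeta\|^2}{2\kappa},\qquad Q_+(\zeta)=\frac{\|x-\zeta\|^2}2 .$$
*If $\mathcal F=\mathcal C$ and $\kappa>1$, put $g=f'(x)$, $q=x-g$ and*
$$Q_-(\zeta)=\frac{\|g\|^2}2+\frac{\|q-\zeta\|^2}{2(\kappa-1)},\qquad Q_+(\zeta)=\frac{\|x-\zeta\|^2}2-\frac{\|q-\zeta\|^2}4 .$$
*Then $Q_-(z)\le f(x)-f(z)\le Q_+(z)$.*

*Proof* For $\mathcal L$, the left inequality is (1). By [3, Lemma 4], a continuous $f$ satisfies $f(b)-f(a)\le f^\ell(\xi;b-a)$ for some $\xi$ between $a$ and $b$. Applying this on fine partitions of the segment from $z$ to $x$ gives the right inequality.

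For $\mathcal C$ and every $v\in\mathbb R^N$,
$$f(z)+\frac{\|v-z\|^2}{2\kappa}\le f(v)\le f(x)-\frac{\|g\|^2}2+\frac{\|v-q\|^2}2 ,$$
and (3) gives the left inequality. For every $h\in\mathbb R^N$,
$$f(x)+\langle g,h\rangle-\frac{\|h\|^2}2\le f(x+h)\le f(z)+\frac{\|x+h-z\|^2}2 .$$
The choice $h=(z-q)/2$ gives the right inequality, which is a case of the interpolation inequality in [18]. □

This already settles the range $\kappa<3$. The function in the second part of the next proof is modelled on those in [4,5].

**Proposition 1** *Let $1<\kappa\le3$, $\lambda=(\kappa-1)/2$ and $\varrho=2(\kappa-1)/(\kappa+1)$.*

(i) *For $f\in\mathcal C$ and every $x$, we have $\big\|x-\frac{1+\varrho}Lf'(x)-z\big\|\le\varrho\|x-z\|$.*

(ii) *If $N\ge2n+2$, then every deterministic method using $n$ values and gradients has error at least $\lambda^n$ for some $f\in\mathcal C$.*

*Proof* Let $L=1$. With $d=x-z$, the inequality $Q_-(z)\le Q_+(z)$ reads
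$$(1+\varrho)\|g\|^2-2\langle d,g\rangle+(1-\varrho)\|d\|^2\le0.$$
Multiplying by $1+\varrho$ gives (i).

For (ii), take orthonormal vectors $e_1,\dots,e_{n+1}$. Put $t_i=\lambda^{i-1}\sqrt{1-\lambda^2}$ and
$$z=\sum_{i=1}^nt_ie_i+\lambda^ne_{n+1},\qquad q_j=\sum_{i=1}^jt_ie_i+\frac{t_{j+1}}{1+\lambda}e_{j+1}\quad(0\le j<n),\qquad q_n=z .$$
Direct computation gives $\|z\|=1$ and $\|q_j\|^2+\|q_j-z\|^2/\lambda=1$. Hence $\|q\|^2+\|q-z\|^2/\lambda\le1$ on $K=\operatorname{conv}\{q_0,\dots,q_n\}$. Let $\Pi$ be the metric projection onto $K$, and let
$$f(x)=\tfrac14-\tfrac12\|x\|^2+\tfrac14\operatorname{dist}(2x,K)^2 .$$
The gradient $f'(x)=x-\Pi(2x)$ is 1-Lipschitz, because $I-2\Pi$ is nonexpansive. We have $f(z)\le0$. With $q=\Pi(2x)$, formula (3) gives
$$f(x)=\frac{\|x-q\|^2}2+\frac{1-\|q\|^2}4\ge\frac{\|x-q\|^2}2+\frac{\|q-z\|^2}{2(\kappa-1)}\ge\frac{\|x-z\|^2}{2\kappa}.$$
Thus $f\in\mathcal C$.

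Suppose that $j<n$ and $x\perp e_{j+1},\dots,e_{n+1}$. In a convex combination of the $q_i$, replace each $q_i$ with $i>j$ by $q_j$. The first $j$ coordinates do not change, and the others do not increase in absolute value. Hence $\Pi(2x)\in\operatorname{conv}\{q_0,\dots,q_j\}$, so $f(x)$ and $f'(x)$ depend only on $e_1,\dots,e_{j+1}$.

We may therefore choose $e_j$ after the $j$th query is made, orthogonal to all queries so far and to $e_1,\dots,e_{j-1}$. Finally we choose $e_{n+1}$ orthogonal to all these vectors and to the output. The output is then at distance at least $\lambda^n$ from $z$. □

For the general upper bound we need three classical facts. The sphere carries its uniform probability measure.

**Lemma 2** (i) *A cap of $S$ of angular radius $\arcsin\sigma$, $0<\sigma\le1$, has measure between $\sigma^{N-1}/(\pi N)$ and $\sigma^{N-1}/2$.*

(ii) *Two subsets of $S$ of measure at least $\eta>0$ contain points at distance at most $4\sqrt{\log(2/\eta)/N}$ from each other.*

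(iii) *The convex hull of a nonempty finite set in $\mathbb R^d$ contains a point such that every closed half-space containing it contains at least the fraction $1/(d+1)$ of the set.*

*Proof* The measure in (i) is $\sigma^{N-1}I(\sigma)/(2I(1))$, where $I(\sigma)=\int_0^1v^{N-2}(1-\sigma^2v^2)^{-1/2}dv$, and $1/N\le I(\sigma)\le I(1)\le\pi/2$. Part (ii) follows from Lévy's concentration inequality [13, Sect. 14.1]. Part (iii) is Rado's centerpoint theorem [13, Sect. 1.4]. □

The functions $Q_\pm$ have the form
$$Q(\zeta)=\alpha\|\zeta\|^2+\langle v,\zeta\rangle+\beta. \tag{4}$$
For $a\in\mathbb R^N$ and $y\ge0$ we put $Q[a,y]=Q(a)+\alpha y^2$. This is the mean of $Q$ over the sphere with centre $a$ and radius $y$.

**Definition 3** Let $\nu$ be the uniform probability measure on a nonempty finite set $A\subset\mathbb R^N$. A pair $(a,y)$ is *$m$-deep* if $\nu\{Q\ge0\}\ge m$ for every $Q$ of the form (4) with $Q[a,y]\ge0$. The *separation* of two pairs with $y,y'>0$ is
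$$\Phi=\frac{\|a-a'\|^2+(y+y')^2}{4yy'} .$$

We will show that every $A$ has two deep pairs of large separation. A suitable query then contradicts one of them, whatever the answer is.

**Lemma 3** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, $c>0$ and $(\log N)/N\le c^2\le N^{-1/2}$. Suppose that two $m$-deep pairs have separation $\Phi$, and put*
$$m_1=mN^{-3}\exp\big(-Nc^2(1+c^2)/2\big).$$
*Then either some pair $(a,0)$ is $m_1$-deep, or two $m_1$-deep pairs have separation at least $\exp(c^2-Cc^3)\,\Phi$.*

*Proof* Assume that the first alternative fails. Put $X(a,y)=(1,a,\|a\|^2+y^2)\in\mathbb R^{N+2}$. The expressions $Q[a,y]$ are exactly the linear functionals of $X(a,y)$. Lemma 2(iii) with $d=N+1$ gives the following fact.

(∗) For every nonempty $A'\subset A$ there is a $\nu(A')/(N+2)$-deep pair $(a,y)$ with $X(a,y)\in\operatorname{conv}\{X(\zeta,0):\zeta\in A'\}$.

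Equip $\mathbb R^{N+2}$ with the bilinear form
$$X\cdot X'=\tfrac12(X_0X'_{N+1}+X_{N+1}X'_0)-\sum_{i=1}^NX_iX_i'$$
of signature $(1,N+1)$. Then $X(a,y)\cdot X(a',y')=\frac12(\|a-a'\|^2+y^2+y'^2)$. We identify a pair having $y>0$ with the vector $o=X(a,y)/y$, which satisfies $o\cdot o=1$. For the two given pairs $o,o'$ we have $o\cdot o'=2\Phi-1=\cosh D$ with some $D\ge0$.

Choose $e$ with $e\cdot e=-1$, $e\cdot o=0$ and $o'=(\cosh D)o-(\sinh D)e$. Put $e'=(\sinh D)o-(\cosh D)e$, so that $e'\cdot e'=-1$ and $e'\cdot o'=0$. The orthogonal complement $W$ of $\operatorname{span}\{o,e\}=\operatorname{span}\{o',e'\}$ has dimension $N$. On $W$, the negative of our form is a Euclidean scalar product, which we denote by $\langle\cdot,\cdot\rangle$.

For $\zeta\in A$ write $X(\zeta,0)=Z_0o+Z_1e+Z_W$ with $Z_W\in W$. Then $Z_0>0$ and $Z_0^2=Z_1^2+\|Z_W\|^2$. The coordinate $Z_1$ is a linear functional vanishing at $o$, so $\nu\{Z_1\ge0\}\ge m$. For a unit vector $u\in W$ let
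$$A_u=\{\zeta\in A:\ Z_1\ge0,\ \langle Z_W,u\rangle\ge c\|Z_W\|\}.$$
By Lemma 2(i), the ratio $\nu(A_u)/\nu\{Z_1\ge0\}\in[0,1]$ has mean at least $\eta=(1-c^2)^{(N-1)/2}/(\pi N)$ over $u$. Hence $\nu(A_u)\ge m\eta/2$ for a set of $u$ of measure at least $\eta/2$. The same is true for the sets $A'_{u'}$ defined by means of $o',e'$. Since $\log(4/\eta)\le CNc^2$, Lemma 2(ii) provides such directions $u,u'$ with
$$\|u+u'\|\le Cc. \tag{5}$$

Apply (∗) to $A_u$ and $A'_{u'}$. For large $N$ we have $m\eta/(2N+4)\ge m_1$, so we obtain $m_1$-deep pairs $o_1,o_1'$. On $A_u$ the linear inequalities $Z_0>0$, $Z_1\ge0$ and $\langle Z_W,u\rangle\ge c(Z_0-Z_1)$ hold, and they pass to $o_1$. Thus
$$o_1=\rho\big((\cosh s)o+(\sinh s)e\big)+\xi,\qquad s\ge0,\quad \xi\in W,\quad \rho=\sqrt{1+\|\xi\|^2},\quad \langle\xi,u\rangle\ge c\exp(-s).$$
The same holds for $o_1'$ with primed letters. It follows that
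$$o_1\cdot o'=\rho\cosh(D+s),\qquad o_1\cdot o_1'=\rho\rho'\cosh(D+s+s')-\langle\xi,\xi'\rangle .$$

If $s\ge3c$ or $\|\xi\|\ge3c$, then
$$o_1\cdot o'+1\ge(1+2c^2)\cosh D+1\ge(1+c^2)(\cosh D+1),$$
and the pairs $o_1,o'$ have the required separation. The case $s'\ge3c$ or $\|\xi'\|\ge3c$ is symmetric.

In the remaining case $\|\xi\|,\|\xi'\|\in[c-3c^2,3c]$. Hence $\rho\rho'\ge1+c^2-6c^3$ and $|\rho-\rho'|\le5c^2$. By (5),
$$\|\xi-\xi'\|\ge\langle\xi,u\rangle+\langle\xi',u'\rangle-\langle\xi',u+u'\rangle\ge2c-Cc^2 .$$
Since $\rho\rho'-\langle\xi,\xi'\rangle=1+\frac12\|\xi-\xi'\|^2-\frac12(\rho-\rho')^2$, we get
$$o_1\cdot o_1'+1\ge\rho\rho'(\cosh D-1)+2+2c^2-Cc^3\ge(1+c^2-Cc^3)(\cosh D+1).$$
So the pairs $o_1,o_1'$ have the required separation. □

**Lemma 4** *Let $N\ge N_0$ and $G\ge1$. For every nonempty finite $A\subset\mathbb R^N$ there are $m$-deep pairs $(a,y)$, $(a',y')$, where $m=N^{-C}G^{-N-CN^{3/4}}$, such that $y\le y'$ and*
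$$\|a-a'\|^2+(y+y')^2\ge4G^2yy'. \tag{6}$$

*Proof* Let $C_0$ be the constant in Lemma 3. Put
$$T=2(1+2C_0N^{-1/4})\log G+\frac{\log N}N,\qquad n=\lceil T\sqrt N\rceil,\qquad c^2=\frac Tn .$$
After enlarging $N_0$, this $c$ is admissible in Lemma 3, and $n(c^2-C_0c^3)\ge2\log G$.

Start with two copies of a $1/(N+2)$-deep pair given by (∗), and apply Lemma 3 $n$ times. All the pairs obtained have depth at least
$$(N+2)^{-1}N^{-3n}\exp\big(-NT(1+N^{-1/2})/2\big)\ge N^{-C}G^{-N-CN^{3/4}},$$
where we used $n\le1+T\sqrt N$. If a pair with $y=0$ appears, two copies of it satisfy (6). Otherwise the separation grows from $1$ to at least $G^2$. □

**Proposition 2** *Let $\mathcal F=\mathcal L$ and $\kappa\ge1$, or $\mathcal F=\mathcal C$ and $\kappa\ge3$. There is a deterministic method which finds a point of $B(z,1/2)$ with at most $(\kappa N)^C\,\Gamma(\kappa)^{N+CN^{3/4}}$ queries. It uses only values for $\mathcal L$, and only values and gradients for $\mathcal C$.*

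*Proof* Let $L=1$ and $r=1/(4\sqrt\kappa)$. It suffices to ensure that some query lies in $B(z,2r)$. Indeed, by Lemma 1 the query $\hat x$ with the least value then satisfies $f(\hat x)-f(z)\le1/(8\kappa)$, and (1) gives $\|\hat x-z\|\le1/2$. For $N<N_0$ we query a $2r$-net of $B(0,1)$. Let $N\ge N_0$, and put
$$\kappa_1=\kappa(1+1/N),\qquad \gamma=\frac1{128\kappa N}.$$
Let $m$ be the number in Lemma 4 for $G=\Gamma(\kappa_1)\le\Gamma(\kappa)\sqrt{1+1/N}$. Let $A_0\subset B(0,1)$ be a $\gamma/(8N)$-net of $B(0,1)$ with at most $(24N/\gamma)^N$ points.

Query $0$. Since $f(z)\in[f(0)-\frac12,f(0)]$, we can list at most $1/\gamma$ numbers $w$, one of which satisfies $|w-f(z)|\le\gamma/2$. For each listed $w$, start from $A=A_0$ and repeat the following round until $A$ is empty.

Take the pairs given by Lemma 4 for $A$. Both $a$ and $a'$ lie in $B(0,1)$, because no half-space containing one of them misses $A$.

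*If $y<r$*, query $a$ and delete $B(a,r)$ from $A$. Definition 3 with $Q(\zeta)=r^2-\|\zeta-a\|^2$ shows that at least the fraction $m$ of $A$ is deleted.

*If $y\ge r$*, we claim that there is a query $x$ such that, whatever the answer,
$$Q_-[a',y']-Q_+[a,y]\ge\frac{y^2}{4N}\ge2\gamma. \tag{7}$$

For $\mathcal C$ take $x=a+(a-a')/(\kappa-1)$. From (6) and $y\le y'$,
$$\|a-a'\|^2+y'^2\ge(4G^2-3)y^2=\tfrac12(\kappa_1-1)y^2 .$$
Using (3) twice, we obtain
$$\begin{aligned}Q_-[a',y']-Q_+[a,y]&\ge\frac{\|x-a'\|^2}{2\kappa}+\frac{y'^2}{2(\kappa-1)}-\frac{\|x-a\|^2}2-\frac{y^2}4\\&=\frac{\|a-a'\|^2+y'^2}{2(\kappa-1)}-\frac{y^2}4\ \ge\ \frac{y^2}{4N}.\end{aligned}$$

For $\mathcal L$ take $x=a+(a-a')/(\kappa_1-1)$. By (3),
$$\frac{\|x-a'\|^2+y'^2}{\kappa_1}-\big(\|x-a\|^2+y^2\big)=\frac{\|a-a'\|^2}{\kappa_1-1}+\frac{y'^2}{\kappa_1}-y^2 .$$
This is clearly nonnegative if $y'>\kappa_1^2y$. Otherwise (6), with $4G^2=\kappa_1+2+1/\kappa_1$, shows that it is at least
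$$\frac{(y'-y)(\kappa_1y-y'/\kappa_1)}{\kappa_1-1}\ge0.$$
Hence $Q_-[a',y']\ge(1+1/N)\,Q_+[a,y]$, which gives (7).

Query this $x$ and delete all $\zeta\in A$ for which
$$Q_-(\zeta)-\gamma\ge f(x)-w\qquad\text{or}\qquad Q_+(\zeta)+\gamma\le f(x)-w. \tag{8}$$
By (7), either $Q_-[a',y']-\gamma\ge f(x)-w$ or $Q_+[a,y]+\gamma\le f(x)-w$. Both pairs are $m$-deep, so again at least the fraction $m$ of $A$ is deleted.

Thus $A$ is empty after at most $1+m^{-1}\log|A_0|$ rounds. Summing over $w$ gives the stated number of queries.

Finally, consider the run with $|w-f(z)|\le\gamma/2$, and a point $\zeta\in A_0$ nearest to $z$. For $\mathcal L$ we have $\|x\|\le2N+1$, and for $\mathcal C$ we have $\|x\|\le2$ and $\|q\|\le5$. In both cases $Q_\pm$ are $3N$-Lipschitz on $B(0,1)$, so $|Q_\pm(\zeta)-Q_\pm(z)|\le3\gamma/8$. By Lemma 1, $\zeta$ never satisfies (8). It is therefore deleted with some ball $B(a,r)$, and the query $a$ lies in $B(z,2r)$. □

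We turn to the lower bound. Let $\mathcal F$ and $\kappa$ be as in Proposition 2, and assume that $\Gamma(\kappa)^N\ge2$. Put
$$\delta=\frac1{4N},\qquad k=\frac\kappa{(1+\delta)^2},\qquad t=\frac{k+1}{k-1},\qquad\sigma=\frac1{\Gamma(k)},\qquad\Lambda=80N^2 .$$
We have $\Gamma(k)\ge\Gamma(\kappa)/(1+\delta)$ and $\kappa\ge\Gamma(\kappa)^2\ge2^{2/N}$. It follows that $\sigma^{N-1}\le5/6$, $k>1$ and $t\le3N$, and that $k>3$ if $\mathcal F=\mathcal C$.

The next lemma hides a minimizer $u$ by adding a well and an opposite hill to a radial function.

**Lemma 5** *There are a number $w$ with $|w|\le\Lambda^2$, a function $P_0$, and continuous functions $P_u$, $u\in S$, such that:*

(a) *$P_u=P_0$ outside $E(u)=B(tu,\sigma t)\cup B(-tu,\sigma t)$, and $P_0(x)=\frac12\|x\|^2-w$ for $\|x\|\ge\Lambda$;*

(b) *$B(u,1/k)\subset E(u)$, and $P_u(x)=\frac12\|x-u\|^2$ on $B(u,1/k)$;*

(c) *$P_u(x)\ge\|x-u\|^2/(2k)$ for all $x$;*

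(d) *if $\mathcal F=\mathcal C$, the gradient of $P_u$ is $(1+\delta)$-Lipschitz; if $\mathcal F=\mathcal L$, then $|P_u^\ell(x;h)|\le(1+\delta/2)\|x-u\|$ for all $x$ and all $h\in S$.*

*Proof* Put $b=2/(k+1)=1-1/t$ and
$$U(x)=\tfrac12\|x-u\|^2,\qquad V=U/k,\qquad F(x)=\omega+\tfrac b2\|x\|^2,$$
where $\omega\in(0,\frac12)$ will be chosen below. With $D_\pm=\frac1{k-1}\pm\omega$ we have
$$U-F=\frac{\|x-tu\|^2}{2t}-D_+,\qquad V-F=D_--\frac{\|x+tu\|^2}{2kt}. \tag{9}$$
We first construct a function $H_u\ge V$ which equals $F$ outside $E(u)$.

For $\mathcal L$ take $\omega=b/2$ and $H_u=\min\{U,\max\{V,F\}\}$. Then $2tD_+=2ktD_-=\sigma^2t^2$. By (9), $H_u$ equals $U$ on $B(tu,\sigma t)$, $V$ on $B(-tu,\sigma t)$, and $F$ elsewhere. The first ball contains $B(u,1/k)$, since
$$\sigma t-(t-1)=\frac2{\sqrt k+1}\ge\frac1k.$$
Where $H_u=F$ we have $\|F'\|^2\le2F\le2U$. Hence $|H_u^\ell(x;h)|\le\|x-u\|$ everywhere.

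For $\mathcal C$ choose $\omega$ so that $D_-=\sigma^2/(2(k-1))$. Since $\sigma^2=8/(k+5)$, we then have $D_+=\sigma^2(k+3)/(4(k-1))$. For $\alpha,\beta>0$ let
$$\varphi_{\alpha,\beta}(x)=\int_{\|x\|}^\infty\min\{\alpha s,\ \beta(\sigma t-s)_+\}\,ds .$$
This is a $C^{1,1}$ function supported in $B(0,\sigma t)$, and its Hessian has eigenvalues in $[-\alpha,\beta]$ almost everywhere. Moreover,
$$\varphi_{\alpha,\beta}(x)\ge\frac{\alpha\beta\sigma^2t^2}{2(\alpha+\beta)}-\frac\alpha2\|x\|^2,\quad\text{with equality for }\|x\|\le\frac{\beta\sigma t}{\alpha+\beta}. \tag{10}$$
Put
$$H_u(x)=F(x)-\varphi_{1-b,\,1+b}(x-tu)+\varphi_{(1-b)/k,\,1-b}(x+tu).$$
The two supports are disjoint, so the Hessian of $H_u$ has eigenvalues in $[-1,1]$ almost everywhere. The constant terms in (10) for these two functions are $D_+$ and $D_-$, respectively. By (9) and (10), $H_u=U$ on $B(tu,\sigma t(1+b)/2)$, and $H_u\ge V$ outside the interior of $B(tu,\sigma t)$.

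On each radial segment of the shell between these two balls, $H_u$ has second derivative $-1$. So $H_u-V$ is concave on the segment and nonnegative at its ends. Thus $H_u\ge V$ everywhere. The inner ball contains $B(u,1/k)$, because $\sigma(k+3)\ge6$ and
$$\frac{\sigma t(1+b)}2-(t-1)=\frac{\sigma(k+3)-4}{2(k-1)}\ge\frac1k .$$

In both cases put $P_u=H_u+\chi$ and $P_0=F+\chi$, where
$$\chi(x)=\int_0^{\|x\|}\min\{(1-b)s,\ (1-b+\delta)(s-16N)_+\}\,ds .$$
The function $\chi$ is nonnegative and vanishes on $B(0,16N)\supset E(u)$. For $\|x\|\ge16N$, the Hessian of $P_0$ has eigenvalues in $[b,1+\delta]$ almost everywhere, and
$$\|P_0'(x)\|\le\|x\|\le(1+\delta/2)\|x-u\|.$$
For $\|x\|\ge\Lambda$ we have $P_0'(x)=x$, which defines $w$, and $|w|\le\omega+\Lambda^2/2$. This proves (a)–(d). □

**Proposition 3** *Let $\mathcal F$ and $\kappa$ be as in Proposition 2, $\Gamma(\kappa)^N\ge2$ and $0<\varepsilon\le1/8$. Then*
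$$\operatorname{Comp}_{\mathcal F}(N,\kappa,\varepsilon)\ge\frac{\Gamma(\kappa)^{N-1}\log(1/\varepsilon)}{C\log(\kappa N)} .$$

*Proof* We normalize $L=1+\delta$, so that $1/k=(1+\delta)\mu$. Let $\theta=(\kappa N)^{-C_1}$, where $C_1$ is a sufficiently large absolute constant. Let $u_0,u_1,\dots$ be independent and uniform on $S$, and put
$$r_j=\theta^j/2,\qquad z_0=0,\quad z_{j+1}=z_j+r_ju_j,\qquad w_0=0,\quad w_{j+1}=w_j+wr_j^2 .$$
Let $z=\lim z_j\in B(0,1)$ and $w_\infty=\lim w_j$. Define $f_0(x)=\frac12\|x\|^2$ and
$$f_{j+1}(x)=f_j(x)+r_j^2\Big(P_{u_j}\Big(\frac{x-z_j}{r_j}\Big)+w\Big)-\frac12\|x-z_j\|^2. \tag{11}$$
By (a), the increment in (11) is supported in $B(z_j,\Lambda r_j)$, and the $f_j$ converge uniformly to a continuous function $f$.

*The function $f$ belongs to $\mathcal F$.* Put $\Omega_0=\mathbb R^N$, $\Omega_{j+1}=B(z_{j+1},r_j/\kappa)$ and $E_j=z_j+r_jE(u_j)$. Since $\Lambda\theta<1/\kappa$, we have
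$$\Omega_j\supset B(z_j,\Lambda r_j)\supset E_j\supset\Omega_{j+1}.$$
By (b) and induction, $f_j=w_j+\frac12\|\cdot-z_j\|^2$ on a neighbourhood of $\Omega_j$. Hence $f(z)=w_\infty$, and
$$f=w_{j+1}+r_j^2P_{u_j}\big((\cdot-z_j)/r_j\big)\quad\text{near every point of }\Omega_j\setminus\Omega_{j+1}.$$

Every $x\ne z$ lies in one of the sets $\Omega_j\setminus\Omega_{j+1}$. Then $d=\|x-z_{j+1}\|\ge r_j/\kappa$, and therefore
$$\|z-z_{j+1}\|\le2\theta\kappa d,\qquad|w_\infty-w_{j+1}|\le2(\Lambda\theta\kappa d)^2 .$$
For large $C_1$, property (c) yields
$$f(x)-f(z)\ge\frac{(1+\delta)\mu}2d^2-2(\Lambda\theta\kappa d)^2\ge\frac\mu2(1+2\theta\kappa)^2d^2\ge\frac\mu2\|x-z\|^2 .$$

If $\mathcal F=\mathcal C$, every $f_j$ has an $L$-Lipschitz gradient by (d), and so does $f$. If $\mathcal F=\mathcal L$, then (d) gives $|f^\ell(x;h)|\le(1+\delta/2)d\le L\|x-z\|$ for $x\ne z$. As in Lemma 1, this implies $f(x)-f(z)\le\frac L2\|x-z\|^2$, so $f^\ell(z;h)=0$. Thus $f\in\mathcal F$ in both cases.

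*Each level takes many queries.* Suppose that a method succeeds with $n$ queries. By fixing its random choices we obtain a deterministic method which succeeds on the random function $f$ with probability at least $1/2$. Call its queries $x_1,\dots,x_n$ and its output $x_{n+1}$. Let $T_j$ be the least $i$ with $x_i\in E_j$, or $\infty$ if there is none, and let $T_{-1}=1$. Then $T_j\ge T_{j-1}$.

Let $\tilde f_j$ be the right-hand side of (11) with $P_0$ in place of $P_{u_j}$. It depends only on $u_0,\dots,u_{j-1}$, and it equals $f$ on the open set $\mathbb R^N\setminus E_j$. So the runs on $f$ and on $\tilde f_j$ produce the same points up to and including the index $T_j$. In particular, $T_j$ is determined by $u_0,\dots,u_j$.

Condition on $u_0,\dots,u_{j-1}$. A fixed point can lie in $E_j$ only if $u_j$ belongs to one of two opposite caps of angular radius $\arcsin\sigma$. By Lemma 2(i), this has probability at most $p=\sigma^{N-1}$. Put $M=\max\{1,\lfloor1/(2p)\rfloor\}$, so that $1/4\le Mp\le5/6$. Apply the last estimate to the points with indices $T_{j-1},\dots,T_{j-1}+M-1$ in the run on $\tilde f_j$. We obtain
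$$\operatorname{Prob}\big(T_j\ge T_{j-1}+M\mid u_0,\dots,u_{j-1}\big)\ge\tfrac16, \tag{12}$$
where the event is understood to hold if $T_{j-1}=\infty$.

Let $J\ge0$ be the largest integer with $r_J\ge\varepsilon$. Then $\log(1/\varepsilon)\le C(J+1)\log(\kappa N)$.

Suppose first that $J\ge60$. We have $B(z,r_J)\subset\Omega_J\subset E_{J-1}$, so success implies $T_{J-1}\le n+1$. The number of $j<J$ for which the event in (12) occurs stochastically dominates a binomial variable with parameters $J$ and $1/6$. By Hoeffding's inequality, it exceeds $J/12$ with probability at least $1-\exp(-J/72)>1/2$. Hence $n\ge MJ/12\ge J/(48p)$.

For arbitrary $J$, some query lies in $E_0$ with probability at most $np$. If none does, the output is a fixed point $\hat x$, and success implies $\|2\hat x-u_0\|\le1/2$. By Lemma 2(i), this inequality has probability at most $1/4$. Hence $n\ge1/(4p)$.

Together these bounds give $n\ge(J+1)/(240p)$. Since $1/p\ge(1+\delta)^{1-N}\Gamma(\kappa)^{N-1}\ge\frac12\Gamma(\kappa)^{N-1}$, the proposition follows. □

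We can now answer the problem of Sect. 1.

**Theorem 3** *There is an absolute constant $C$ such that the following holds for all $N\ge2$ and $0<\varepsilon\le1/8$.*

(i) *If $1<\kappa<3$, then*
$$\operatorname{Comp}_{\mathcal C}(N,\kappa,\varepsilon)\le\Big\lceil\log(1/\varepsilon)\Big/\log\frac{\kappa+1}{2(\kappa-1)}\Big\rceil .$$

(ii) *Let $\mathcal F=\mathcal C$ and $\kappa\ge3$, or $\mathcal F=\mathcal L$ and $\kappa\ge1$, and let $\Gamma=\Gamma_{\mathcal F}(\kappa)$ be given by (2). Then*
$$\operatorname{Comp}_{\mathcal F}(N,\kappa,\varepsilon)\le(\kappa N)^C\,\Gamma^{N+CN^{3/4}}\log(1/\varepsilon).$$
*If moreover $\Gamma^N\ge2$, then*
$$\operatorname{Comp}_{\mathcal F}(N,\kappa,\varepsilon)\ge\frac{\Gamma^{N-1}}{C\log(\kappa N)}\log(1/\varepsilon).$$

*In particular, for fixed $\kappa>1$ and $\varepsilon$,*
$$\lim_{N\to\infty}\operatorname{Comp}_{\mathcal C}^{1/N}=\max\Big\{1,\sqrt{\frac{\kappa+5}8}\Big\},\qquad\lim_{N\to\infty}\operatorname{Comp}_{\mathcal L}^{1/N}=\frac{\kappa+1}{2\sqrt\kappa}.$$

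*Proof* Part (i) follows by iterating Proposition 1(i) from the origin. If $f\in\mathcal F$ and $\|\hat x-z\|\le1/2$, then the function $x\mapsto4f(\hat x+x/2)$ again belongs to $\mathcal F$. So $\lceil\log_2(1/\varepsilon)\rceil$ applications of Proposition 2 give the upper bound in (ii). The lower bound is Proposition 3. The limits follow, since at least one query is always needed. □

## 3 Comparisons and examples

The estimates in Theorem 3 are uniform in $\kappa$, so they also show how narrow the transition is.

**Corollary 1** *Fix $\varepsilon\in(0,1/8]$ and let $\kappa_N\ge1$. Then $\operatorname{Comp}_{\mathcal C}(N,\kappa_N,\varepsilon)$ is bounded by a polynomial in $N$ if and only if*
$$\kappa_N\le3+O\big((\log N)/N\big).$$
*The same is true of $\operatorname{Comp}_{\mathcal L}(N,\kappa_N,\varepsilon)$ if and only if $\kappa_N\le1+O\big(\sqrt{(\log N)/N}\big)$.*

*Proof* The classes increase with $\kappa$, so for $\mathcal C$ the values $\kappa_N<3$ are covered by the upper bound at $\kappa=3$. For the other values, Theorem 3(ii) shows that polynomial growth is equivalent to $N\log\Gamma(\kappa_N)=O(\log N)$. Both bases increase on the ranges in (2). It remains to note that $\log\Gamma_{\mathcal C}(\kappa)\sim(\kappa-3)/16$ as $\kappa\downarrow3$, and $\log\Gamma_{\mathcal L}(\kappa)\sim(\kappa-1)^2/8$ as $\kappa\downarrow1$. □

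Below the threshold, the numbers in Proposition 1 satisfy $\varrho=2\lambda/(1+\lambda)\le\sqrt\lambda$. So in high dimension the gradient method is optimal, up to a factor of two in the number of steps, among deterministic methods using values and gradients. The cost of a digit for such methods is of order $1/(3-\kappa)$ as $\kappa\uparrow3$.

**Example 1** Theorems 1 and 2 have the same conclusion, but their hypotheses lead to different costs. For $\kappa=2$, each gradient step multiplies the error by at most $2/3$ on $\mathcal C$, while a digit costs $(9/8)^{N/2+o(N)}$ queries on $\mathcal L$. For $\kappa=11$, a digit costs $2^{N/2+o(N)}$ queries on $\mathcal C$ and $(36/11)^{N/2+o(N)}$ on $\mathcal L$.

The upper bounds use only values on $\mathcal L$, and values and gradients on $\mathcal C$. The lower bounds allow randomization and all local information. They also allow knowledge of the minimal value, because $w_\infty$ is not random. None of these additional resources changes the base.

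The proofs of the upper bounds use the hypotheses only on a ball around $z$ whose radius is a multiple, depending on $N$ and $\kappa$, of the initial error bound. They therefore apply under the local assumptions of Theorems 1 and 2, with the Peano derivative greater than $\mu$, once a sufficiently small ball containing $z$ is known. The next example shows that the lower bound also describes the asymptotic rate on a single function.

**Example 2** Let $\mathcal F,\kappa,N$ be as in Proposition 3, and let a deterministic method make infinitely many queries $x_1,x_2,\dots$ to the random function constructed there. By (12) and the strong law of large numbers, almost surely $T_j\ge Mj/7$ for all large $j$. Since $\|x_n-z\|>r_J$ whenever $n<T_{J-1}$, we obtain
$$\liminf_{n\to\infty}\|x_n-z\|^{1/n}\ge\theta^{7/M}\ge\exp\Big(-\frac{C\log(\kappa N)}{\Gamma(\kappa)^{N-1}}\Big).$$
These functions satisfy the hypotheses of Theorem 2, and also those of Theorem 1 when $\mathcal F=\mathcal C$. For fixed $\kappa$ above the threshold, the rate of linear convergence is thus at best exponentially close to $1$.

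Finally, we compare the Peano condition with the Dini condition of [2], stated in [3, Theorem 4]. Suppose that $f'$ is $L$-Lipschitz near $z$, $f'(z)=0$, and
$$\liminf_{t\downarrow0}\frac{\langle f'(z+th),h\rangle}t>\mu\qquad\text{for all }h\in S .$$
The quotient is $2L$-Lipschitz in $h\in S$. By compactness, $\langle f'(x),x-z\rangle\ge\mu\|x-z\|^2$ near $z$. As in [7], this gives
$$\big\|x-\mu L^{-2}f'(x)-z\big\|^2\le(1-\kappa^{-2})\|x-z\|^2$$
for every $\kappa$ and $N$. For $C^{1,1}$ functions, the Dini condition therefore always gives a rate independent of the dimension. By Proposition 1 and Theorem 3, the Peano condition gives such a rate for $\kappa<3$ and an exponential worst-case cost for $\kappa>3$.
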